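# STABLE MATCHINGS, EXCHANGE RATES, AND THE LIMITS OF LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Roth, Rothblum and Vande Vate (1993) traced the structure shared by the marriage model and the assignment game to the fact that each is described by a small linear program. This paper asks whether that remains true when partners transfer utility at a rate that depends on the pair. We first extend their program to one-to-one markets with arbitrary compact Pareto frontiers, using a continuum of variables and constraints. We then show that no program of polynomial size can replace it. There are markets with $n$ agents and linear frontiers in which the convex hull of the core, and that of the stable matchings, each need $n^{\Omega(\log n)}$ inequalities, whatever auxiliary variables are used. For linear frontiers with $q$ distinct rates, we maximize any linear function over the core in time $n^{O(q)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis the exponent cannot be made $o(q)$, even when the function is the total payoff.

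**1. Introduction.** The marriage model of Gale and Shapley (1962) forbids side payments, and the assignment game of Shapley and Shubik (1972) allows them without friction. The two nevertheless obey nearly the same theorems. Building on Vande Vate (1989) and Rothblum (1992), Roth, Rothblum and Vande Vate (1993) explained this by linear programming. With $n$ agents, each model is captured by $O(n^2)$ linear inequalities, and the common theorems follow from complementary slackness. The same inequalities allow one to optimize over the stable outcomes.

A third classical model obeys these theorems too. In the market of Demange and Gale (1985), what one partner gains from a payment need not equal what the other loses, perhaps because of taxes or differing marginal utilities of money. The simplest case is an assignment game in which each pair has its own *exchange rate*. If small linear programs account for the common structure, this market should have one as well. Its core is not convex, but neither is the set of stable marriages, so the appropriate object is the convex hull. We ask whether this hull has a small linear description.

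We begin by showing that the duality argument does survive. A single linear program, whose variables are measures on contracts, describes the lotteries over stable outcomes in all three models and in mixtures of them, such as that of Eriksson and Karlander (2000). The proof combines the multipliers of Roth, Rothblum and Vande Vate with the rounding of Teo and Sethuraman (1998), which Kunysz (2018) adapted to ties. The new step is the passage to a continuum of contracts.

Our main result is that the small size does not survive. With exchange rates arbitrarily close to one, the convex hull of the core can require $n^{\Omega(\log n)}$ inequalities, and so can the convex hull of the stable matchings. This bound is unconditional and allows auxiliary variables. Thus a market can have the lattice structure and the complementary slackness relations of the two classical models without having any linear description of polynomial size.

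We also determine how the cost of optimization depends on the number $q$ of distinct rates. For fixed $q$, it was known how to find one equilibrium in polynomial time (Arunachaleswaran, Barman and Rathi (2019); see also Dütting, Henzinger and Weber (2015)). We optimize over the whole core with an exponent of order $q$, and show that under the Exponential Time Hypothesis this order is best possible. In particular, maximizing total payoff over the core is not solvable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. The same task is trivial in the assignment game and polynomial in the marriage model (Irving, Leather and Gusfield (1987)). We know of no earlier bounds of these kinds for the Demange–Gale market.

The lower bounds draw on parametric shortest paths. Carstensen (1983) and Mulmuley and Shah (2001) constructed networks whose shortest path changes $n^{\Omega(\log n)}$ times as a parameter moves, and Foschini, Hershberger and Suri (2014) carried this over to composed affine maps. The network of §5 is a variant of theirs. Using a long parametric sequence to perform a search is an idea found in Disser and Skutella (2019). Many changes do not by themselves force a large linear program, however. Our contribution is a market in which a single price encodes a long word, while differences of other payoffs report exactly whether the word passes prescribed tests.

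**2. Standard terminology and results.** The *extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set is mapped onto the polytope by an affine map (Yannakakis (1991)). The system may have any number of variables and equations, and arbitrary real coefficients. Passing to a face or an affine image does not increase extension complexity. We use the following form, due to Kaibel and Weltge (2015), of a theorem of Fiorini et al. (2015).

THEOREM 1. *The polytope $\operatorname{conv}\{\beta\beta^{T}:\beta\in\{0,1\}^{\nu}\}$ has extension complexity at least $(3/2)^{\nu}$.*

We abbreviate the Exponential Time Hypothesis to ETH. The next statements are due, in order, to Downey and Fellows (1995), Chen et al. (2006), and Impagliazzo, Paturi and Zane (2001).

THEOREM 2. *Deciding whether a graph with $N$ vertices has a clique of size $k$ is* W[1]*-hard with parameter $k$. Under ETH it cannot be done in time $f(k)N^{o(k)}$ for any computable $f$. Under ETH, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$.*

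A *ring family* is a family of sets closed under union and intersection. A function $g$ on it is *supermodular* if $g(X)+g(Y)\le g(X\cup Y)+g(X\cap Y)$ for all members $X,Y$.

THEOREM 3 (Grötschel, Lovász and Schrijver (1988)). *Let a ring family be presented by its smallest member, its largest member and, for each element of the largest, the smallest member containing that element. A rational supermodular function on it, given by an oracle, can be maximized in time polynomial in the size of the ground set and the length of the function values.*

**3. The model.** There are $n$ agents, divided into a set $M$ of men and a set $W$ of women, and a set $E\subseteq M\times W$ of possible pairs. Each pair $e=mw$ has a nonempty compact *frontier* $\Phi_e\subset\mathbb R^2_+$, no point of which weakly dominates another. A point $(a,b)\in\Phi_e$ is a *contract*, giving $a$ to $m$ and $b$ to $w$.

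An *outcome* consists of a matching $\mu\subseteq E$ and payoffs $(u,v)$ such that $(u_m,v_w)\in\Phi_{mw}$ for $mw\in\mu$ and unmatched agents get zero. A contract $(a,b)\in\Phi_{mw}$ *blocks* the outcome if $(a,b)\ge(u_m,v_w)$ and $(a,b)\ne(u_m,v_w)$. An outcome is *stable* if no contract blocks it. The *core* $\mathcal K$ is the set of payoff vectors of stable outcomes. We often record payoffs as a vector $y$, with $y_w=v_w$ and $y_m=-u_m$, ordered componentwise.

The marriage model is the case in which each frontier is a single positive point and no agent is indifferent between two partners. A market is *linear* if
$$\Phi_e=\{(a,b)\ge0:\ a+\lambda_eb=\alpha_e\},\qquad \lambda_e,\alpha_e>0 .$$
We call $\lambda_e$ the *exchange rate* of $e$. The assignment game is the case in which all rates equal one.

In a linear market, let $U$ be the polyhedron defined by
$$y_m\le0\le y_w,\qquad y_m\le\lambda_ey_w-\alpha_e\quad\text{for each } e=mw\in E. \tag{1}$$
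A pair is *tight* at $y$ if its inequality holds with equality. A matching is *compatible* with $y\in U$ if its pairs are tight and it covers every agent whose payoff is not zero. Then $(\mu,y)$ is stable exactly when $y\in U$ and $\mu$ is compatible with $y$.

The points of $U$ compatible with $\mu$ form a bounded face $Q_\mu$ of $U$, and $\mathcal K$ is the union of these faces. We call $\operatorname{conv}\mathcal K$ the *core polytope*. The convex hull of the incidence vectors of the matchings of stable outcomes is the *stable matching polytope*. In the assignment game each has a description with $O(n^2)$ inequalities.

EXAMPLE 1. Take two men and two women, with frontiers
$$u_1+v_1=4,\qquad u_2+v_2=4,\qquad u_1+v_2=4,\qquad u_2+2v_1=6 .$$
The matching $\{m_1w_2,m_2w_1\}$ is stable for $(v_1,v_2)$ in the triangle with vertices $(0,0),(1,0),(2,2)$. The matching $\{m_1w_1,m_2w_2\}$ is stable in the triangle with vertices $(2,2),(3,4),(4,4)$. So the core is not convex, and the level of the women's payoffs decides who is matched with whom.

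**4. A linear program for all frontiers.** Let $x$ assign to each pair $e$ a finite nonnegative Borel measure $x_e$ on $\Phi_e$. For an agent $i$, let $\sigma_i=1-\sum_{e\ni i}x_e(\Phi_e)$. Let $D_i$ be the distribution of $i$'s payoff, obtained by adding the appropriate marginals of the measures $x_e$, $e\ni i$, and placing additional mass $\sigma_i$ at zero. We call $x$ a *stable fractional outcome* if
$$\sigma_i\ge0\quad\text{for each agent } i, \tag{2}$$
and, for each pair $mw$ and each $(a,b)\in\Phi_{mw}$,
$$D_m(>a)+D_w(\ge b)\ge1, \tag{3}$$
$$D_m(\ge a)+D_w(>b)\ge1. \tag{4}$$

These constraints are linear in $x$. We identify an outcome with the unit masses on its contracts; it then satisfies (3) and (4) exactly when it is stable. In the marriage model, both reduce to the stability constraint of Roth, Rothblum and Vande Vate. As in their argument, a solution can serve as the multiplier of its own constraints.

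LEMMA 4. *Let $x$ and $x'$ be stable fractional outcomes.*

(a) *An agent with $D_i(>0)>0$ under $x$ has $\sigma_i=0$ under $x'$.*

(b) *For each pair $e$, $x'$ satisfies (3) and (4) with equality at $x_e$-almost every contract.*

PROOF. Suppose first that $x=x'$, and put $\rho_i(t)=\frac12\big(D_i(>t)+D_i(\ge t)\big)$. Comparing two independent draws from $D_i$ shows that $\int\rho_i\,dD_i=\frac12$. Also $\rho_i(0)=\frac12+\frac12D_i(>0)$, and the total mass of $x$ is $\frac12\sum_i(1-\sigma_i)$. Hence
$$
\begin{aligned}
\sum_{e=mw}\int\big(\rho_m(a)+\rho_w(b)-1\big)\,dx_e
&=\sum_i\Big(\tfrac12-\sigma_i\rho_i(0)\Big)-\tfrac12\sum_i(1-\sigma_i)\\
&=-\tfrac12\sum_i\sigma_iD_i(>0).
\end{aligned}
$$
The integrand on the left is the average of the slacks in (3) and (4). So the left side is nonnegative and the right side is nonpositive. Both vanish, which gives (a) and (b). For general $x$ and $x'$, apply this case to $(x+x')/2$. □

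Applied to two stable outcomes, Lemma 4 gives the decomposition lemma that Demange and Gale (1985) proved for their model.

COROLLARY 5. *Let $(\mu,y)$ and $(\mu',y')$ be stable. An agent with positive payoff in either outcome is matched in both. For each pair $mw$ of $\mu$ or $\mu'$, the numbers $y'_m-y_m$ and $y'_w-y_w$ are both positive, both negative, or both zero.*

PROOF. The first assertion is Lemma 4(a). For $mw\in\mu$, apply Lemma 4(b) to the contract $(u_m,v_w)$. Equality in (3) says that $u'_m>u_m$ if and only if $v'_w<v_w$. Equality in (4) says that $u'_m<u_m$ if and only if $v'_w>v_w$. The argument for $\mu'$ is the same. □

In a linear market, $U$ is closed under componentwise maxima and minima. The maximum $y\vee y'$ of two core points is compatible with the matching that follows $\mu'$ where $y<y'$ and $\mu$ elsewhere. A similar statement holds for $y\wedge y'$, so $\mathcal K$ is a lattice.

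We next show that (2)–(4) is an exact description.

THEOREM 6. *The stable fractional outcomes are exactly the expectations of lotteries over stable outcomes.*

PROOF. Expectations of such lotteries satisfy (2)–(4) by linearity. Conversely, let $x$ satisfy (2)–(4). For $0<\theta<1$, let $u_m(\theta)$ be the nonincreasing quantile function of $D_m$, and $v_w(\theta)$ the nondecreasing quantile function of $D_w$.

Let $\theta$ be a point at which all these functions are continuous. If a contract of $mw$ has $u_m(\theta)\le a$ and $v_w(\theta)<b$, then the same inequalities hold slightly to the right of $\theta$. Thus $D_m(>a)\le\theta<D_w(<b)$, contrary to (3). In the same way, (4) excludes $u_m(\theta)<a$ with $v_w(\theta)\le b$. So the payoffs $(u(\theta),v(\theta))$ are unblocked for almost every $\theta$.

By Lemma 4(b), for $x_e$-almost every contract $(a,b)$ of $e=mw$,
$$[D_m(>a),\,D_m(\ge a)]=[D_w(<b),\,D_w(\le b)].$$
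Spread the mass of each contract uniformly over this interval, or place it at the endpoint if the interval is a point. This turns $x_e$ into a measure $\nu_e$ on $[0,1]$.

Spreading an entire distribution $D_i$ in this way gives Lebesgue measure, and the quantile function recovers the original payoff almost surely. Two facts follow. First, $x_e$ is the image of $\nu_e$ under $\theta\mapsto(u_m(\theta),v_w(\theta))$. Second, $\sum_{e\ni i}\nu_e$ is at most Lebesgue measure, with equality if $\sigma_i=0$.

For almost every $\theta$, the densities of the $\nu_e$ therefore form a fractional matching. It uses only pairs with $(u_m(\theta),v_w(\theta))\in\Phi_{mw}$, and it saturates every agent with $\sigma_i=0$. All other agents have payoff zero, by Lemma 4(a). By Birkhoff's Theorem, this fractional matching is a convex combination of matchings with the same two properties. A fixed triangulation of the matching polytope makes the coefficients measurable in $\theta$.

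Now draw $\theta$ uniformly, and then draw a matching from this combination. The result is a stable outcome whose expectation is $x$. □

In a linear market, the core polytope and the stable matching polytope are thus affine images of the solution set of (2)–(4). The next three sections show that they need not be affine images of any small system.

**5. A network that reads digits.** Fix $k\ge1$ and an even integer $N\ge2$. A *digit* is an element of $\{0,\dots,N-1\}$, and a *word* is a string $\delta=(\delta_1,\dots,\delta_k)$ of even digits. We construct a shortest path problem whose solution spells out a word encoded in one real parameter.

There are $L=2^k-1$ *steps*. Step $\ell$ has *level* $j$ if $\ell$ is an odd multiple of $2^{j-1}$. The successive levels are thus $1,2,1,3,1,2,1,\dots$. A *route* is a sequence $d=(d_1,\dots,d_L)$ of digits, and its *position* before step $\ell$ is $p_\ell=d_1+\dots+d_{\ell-1}$. A route is *even* if all its digits are even. It *spells* $\delta$ if each step of level $j$ has digit $\delta_j$, for every $j$.

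If $\ell$ has level $j$ and $i<j$, then $\ell\pm2^{i-1}$ are steps of level $i$. Every step strictly between these two, other than $\ell$, has level less than $i$. Put $B=4N$ and, for $0\le t\le4$, define
$$
C_j(d,t)=\sum_{\ell\text{ of level }j}\Big[d_\ell^2-2B^j(t-1)d_\ell+2\sum_{i<j}B^{j-i}\big(p_{\ell+2^{i-1}}d_{\ell+2^{i-1}}-p_{\ell-2^{i-1}}d_{\ell-2^{i-1}}\big)\Big].
$$

To see the purpose of the last sum, suppose that for each $i<j$ all steps of level $i$ have the same digit $\delta_i$. The difference in parentheses is then $\delta_i(p_{\ell+2^{i-1}}-p_{\ell-2^{i-1}})$. This equals $\delta_id_\ell$ plus a number determined by $\delta_1,\dots,\delta_i$. Consequently
$$
C_j(d,t)=\sum_{\ell\text{ of level }j}(d_\ell-\tau_j)^2+\text{constant},\qquad 
\tau_j=B^j(t-1)-\sum_{i<j}B^{j-i}\delta_i, \tag{5}
$$
where the constant depends only on $t$ and $\delta_1,\dots,\delta_{j-1}$.

We always have $|C_j|\le A=9kL^2N^2B^k$. Let $\omega_j=(16A+1)^{k-j+1}$, and define the *cost* of a route by $C(d,t)=\sum_j\omega_jC_j(d,t)$. Then $\omega_j\ge17$. Moreover, for any two routes, the levels above $j$ contribute to the difference in cost at most
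$$2A\sum_{i>j}\omega_i\le\omega_j/8. \tag{6}$$

LEMMA 7. (a) *For each $t\in[0,4]$, at most one even route has cost within $6$ of the minimum over all routes. If there is one, it spells a word.*

(b) *For each word $\delta$ there is a $t_\delta\in[1,2]$ at which every other route costs at least $6$ more than the route spelling $\delta$.*

PROOF. For (a), let $d$ be an even route within $6$ of the minimum. We show by induction on $j$ that all its steps of level $j$ have one digit $\delta_j$, determined by $t$. Assume this for the levels below $j$, and let $\bar\tau$ be the point of $[0,N-1]$ nearest to $\tau_j$.

Suppose a step $\ell$ of level $j$ has $|d_\ell-\bar\tau|\ge1$, and move its digit one unit toward $\bar\tau$. By (5), this leaves $C_1,\dots,C_{j-1}$ unchanged and lowers $C_j$ by at least $1$. By (6), the cost falls by at least $7\omega_j/8>6$, a contradiction. So every digit of level $j$ lies in the interval $(\bar\tau-1,\bar\tau+1)$, which contains at most one even integer.

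For (b), take $t_\delta=1+\sum_iB^{-i}\delta_i$. Then $0\le\tau_j-\delta_j\le(N-1)/(B-1)\le\frac14$ for each $j$. Given another route, let $j$ be the least level at which it differs from the route spelling $\delta$. By (5), the two routes have the same $C_1,\dots,C_{j-1}$, and the other route has $C_j$ larger by at least $\frac12$. By (6), its cost is larger by at least $3\omega_j/8>6$. □

Every term of $C$ involves the position and digit of a single step. We may therefore write
$$C(d,t)=\sum_\ell\big(\kappa_\ell(p_\ell,d_\ell)-\gamma_{j(\ell)}\,d_\ell\,t\big),$$
where $j(\ell)$ is the level of $\ell$, the values of $\kappa_\ell$ are integers, and $\gamma_j=2\omega_jB^j$.

The *digit network* has a node $(\ell,p)$ for each step $\ell$ and each possible position $p$. For each digit $c$, a private path leads from $(\ell,p)$ to $(\ell+1,p+c)$, or to the sink if $\ell=L$. This path consists of one arc of cost $\kappa_\ell(p,c)$, followed by $c$ arcs of cost $-\gamma_{j(\ell)}t$.

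The paths from the *entry* $(1,0)$ to the sink correspond to the routes and have the same costs. The network has $O(4^kN^3)$ nodes, and its coefficients have $O(k^2\log N)$ bits.

**6. The market of a network.** We now arrange for a payoff to play the part of the parameter $t$. Consider an acyclic network without parallel arcs. It has $R$ designated *sources*, which no arc enters, and one sink, which can be reached from every node. All other nodes are called *inner*.

Each arc $e$ carries a map $f_e(t)=\lambda_et+\beta_e$, with $0.9\le\lambda_e\le1$ and $|\beta_e|\le0.1$. For a path $P=(e_1,e_2,\dots)$ ending at the sink, let $f_P=f_{e_1}\circ f_{e_2}\circ\cdots$. Let $F_a(t)$ be the minimum of $f_P(t)$ over such paths from the node $a$, with $F_a(t)=t$ at the sink. We assume that $0<F_a(t)<3$ for every node $a$ and every $t\in[1,2]$.

The *market of the network* has one man at each source, $R$ women at the sink, and $R+1$ *couples* at each inner node. Its possible pairs are of two kinds:

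- The man and woman of a couple have the frontier $u+v=3$.
- For each arc $e=(a,b)$, each man at $a$ and each woman at $b$ have the frontier $3-u=f_e(v)$.

This market is linear, and no contract pays anyone more than $4$.

LEMMA 8. (a) *For each $t\in[1,2]$ there is a stable outcome in which the women at the sink get $t$.*

(b) *In every stable outcome, the women at the sink get a common payoff $t\in[0,4]$. The matching traces a path $P$ from each source $s$ to the sink, and $f_P(t)=F_s(t)$. At each node $a$ of such a path, every man gets $3-F_a(t)$ and every woman gets $F_a(t)$.*

PROOF. Write $\pi=3-u$ for a man. Stability requires $\pi\le v$ for a couple and $\pi\le f_e(v)$ for a pair along an arc $e$, with equality for matched pairs.

For (a), give all agents at $a$ the value $\pi=F_a(t)$ or $v=F_a(t)$. Choose a minimizing path from each source. Match along the $i$th path, using the $i$th couple at each of its inner nodes and the $i$th woman at the sink. Leave all other couples intact. This outcome is stable, and all its payoffs are positive.

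By Corollary 5, everyone is therefore matched in every stable outcome. To prove (b), start at a source, pass to the man's partner, then to the man of her couple, and continue. This traces a path to the sink. The $R$ paths so obtained use distinct couples, and together they reach all the women at the sink. Since the network is acyclic, tracing backward shows that every separated couple lies on one of these paths. Hence every inner node has an intact couple.

Let $\pi_a$ be the largest value of $\pi$ at $a$, and $v_a$ the smallest value of $v$ at $a$. Let $t$ be the smallest payoff at the sink. An intact couple gives $v_a\le\pi_a$ at each inner node, and stability gives $\pi_a\le f_e(v_b)$ for each arc $e=(a,b)$. Induction from the sink yields $\pi_a\le F_a(t)$.

If a man and a woman are matched along $e=(a,b)$, then
$$\pi_a\ge\pi=f_e(v)\ge f_e(v_b)\ge\pi_a ,$$
so he attains $\pi_a$ and she attains $v_b$. In particular, all women at the sink get $t$. At an inner node $a$ of a traced path, the stability constraint of a separated couple gives $\pi_a\le v_a$, so $\pi_a=v_a$. The values of an intact couple lie between $v_a$ and $\pi_a$, so all agents at $a$ have this same value.

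Finally, following a traced path from $a$ to the sink expresses $\pi_a$ as $f_{P'}(t)$, where $P'$ is the remainder of the path. Thus $\pi_a\ge F_a(t)$, and equality holds. □

A *test* specifies a nonempty set of digits for each level. A word *passes* the test if each of its digits lies in the corresponding set. Given $r\ge1$ tests, let $\chi(\delta)\in\{0,1\}^r$ record which of them $\delta$ passes. The next lemma is the central step of the paper.

LEMMA 9. *Given $k$, $N$ and $r$ tests, one can construct, in time polynomial in $2^k$, $N$ and $r$, a linear market with at most $k+1$ exchange rates and $O(4^kN^3(2^k+r)^2)$ agents. There are linear functions $Z_0,\dots,Z_r$ of its payoffs and $X_0,\dots,X_r$ of its matching with the following properties.*

(a) *In every stable outcome, $X_0\ge0$, $Z_0\ge0$, and $0\le Z_i\le1$ for $1\le i\le r$.*

(b) *If a stable outcome has $Z_0\le1$, then $(Z_1,\dots,Z_r)=\chi(\delta)$ for some word $\delta$. If it has $X_0=0$, then $(X_1,\dots,X_r)=\chi(\delta)$ for some word $\delta$.*

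(c) *For each word $\delta$, some stable outcome has $Z_0=X_0=0$ and $(Z_1,\dots,Z_r)=(X_1,\dots,X_r)=\chi(\delta)$.*

PROOF. Let $c_e(t)$ be the cost of arc $e$ in the digit network. Let $\Gamma\ge4$ be an integer that bounds the number of arcs on a path, all the $\gamma_j$, and all $|c_e(t)|$ for $-1\le t\le5$. Put $\varepsilon=\Gamma^{-4}$ and
$$f_e(t)=t+\varepsilon c_e(t).$$
The slopes of these maps are $1$ and the $k$ numbers $1-\varepsilon\gamma_j$.

Write $f_d$ for the composition along the route $d$. When it is evaluated at $t\in[0,4]$, every intermediate value is within $\varepsilon\Gamma^2\le\frac1{16}$ of $t$. Each of at most $\Gamma$ arc costs is therefore perturbed by at most $\varepsilon\Gamma^3$. Hence
$$|f_d(t)-t-\varepsilon C(d,t)|\le\varepsilon. \tag{7}$$
Let $F(t)=\min_df_d(t)$. Lemma 7 and (7) give two facts.

(i) At most one even route has $f_d(t)\le F(t)+4\varepsilon$, and such a route spells a word.

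(ii) At $t_\delta$, the route spelling $\delta$ attains $F$, and every other route has $f_d\ge F+4\varepsilon$.

We now assemble a larger network from copies of the digit network, all sharing one sink. There is one *full copy*. For each test $i$ there is a *test copy*, which retains at each step only the digits allowed by the test at that level. For each step $\ell$ there is a *parity copy*, which retains only the odd digits at step $\ell$ and all digits at the other steps. Let $G_i(t)$ and $G'_\ell(t)$ be the minimum of $f_d(t)$ over the routes of these copies. Each is at least $F(t)$.

Introduce sources $s_0,s_1,\dots,s_r$ and $s'_1,\dots,s'_L$. Each source has a single arc, carrying the identity map, to a private inner node called its *gate*. Each gate has an identity arc to the entry of the full copy. In addition:

- The gate of $s_i$, $i\ge1$, has an arc with map $t-\varepsilon$ to the entry of test copy $i$.
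- The gate of $s'_\ell$ has an arc with map $t-2\varepsilon$ to the entry of parity copy $\ell$.

The assumptions of Lemma 8 hold, and the market of this network has the stated size. By Lemma 8(b), every stable outcome has a parameter $t\in[0,4]$ at which
$$Z_i:=\frac{u_{s_i}-u_{s_0}}{\varepsilon}=\max\Big\{0,\ 1-\frac{G_i-F}{\varepsilon}\Big\}\qquad(1\le i\le r),$$
$$Z_0:=\sum_\ell\frac{u_{s'_\ell}-u_{s_0}}{\varepsilon}=\sum_\ell\max\Big\{0,\ 2-\frac{G'_\ell-F}{\varepsilon}\Big\}.$$
Let $X_i$ count the matched pairs along the arc from the gate of $s_i$ into its test copy. Let $X_0$ count the matched pairs along all arcs from gates into parity copies. Assertion (a) is now immediate.

Suppose $Z_0\le1$. Then $G'_\ell\ge F+\varepsilon$ for all $\ell$, so every route with an odd digit has value at least $F+\varepsilon$. By (i), the minimizing route spells a word $\delta$, and every other route has value at least $F+\varepsilon$. Thus $G_i=F$ if $\delta$ passes test $i$, and $G_i\ge F+\varepsilon$ otherwise. This gives $(Z_1,\dots,Z_r)=\chi(\delta)$.

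Suppose $X_0=0$. The traced paths are minimizing, so $G'_\ell\ge F+2\varepsilon$ for all $\ell$. As before there is a word $\delta$ such that $G_i=F$ if $\delta$ passes test $i$, and now $G_i\ge F+2\varepsilon$ otherwise. The path from $s_i$ must enter the test copy in the first case and the full copy in the second. This proves (b).

For (c), apply Lemma 8(a) at $t_\delta$. By (ii), $G'_\ell\ge F+4\varepsilon$ for all $\ell$, so $Z_0=X_0=0$. The word identified in the two preceding paragraphs is then $\delta$. □

**7. Lower bounds.** We are now ready to show that the two polytopes have no small description.

THEOREM 10. *There is a constant $c$ such that, for all integers $1\le k\le h$, some linear market with at most $2^{ch}$ agents and at most $k+1$ exchange rates has a core polytope and a stable matching polytope each of extension complexity at least $(3/2)^{kh}$. The rates can be taken arbitrarily close to one. In particular, both polytopes can have extension complexity $n^{\Omega(\log n)}$.*

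PROOF. Let $N=2^{h+1}$. An even digit is twice an integer with $h$ bits, so words correspond to vectors $\beta\in\{0,1\}^{kh}$. For each ordered pair of bit positions, take the test requiring both bits to equal one. Then $r=(kh)^2$ and $\chi(\delta)=\beta\beta^T$. The market of Lemma 9 has $2^{O(h)}$ agents.

By Lemma 9(a), the equation $Z_0=0$ defines a face of the core polytope. This face is the convex hull of the core points that satisfy the equation. By (b) and (c), its image under $(Z_1,\dots,Z_r)$ is exactly $\operatorname{conv}\{\beta\beta^T\}$, so Theorem 1 applies. The same argument, with $X$ in place of $Z$, applies to the stable matching polytope.

Enlarging $\Gamma$ in the proof of Lemma 9 brings the rates as close to one as desired. The last assertion is the case $k=h$. □

The same construction shows that choosing the best stable outcome is hard. Let $S$ denote the length of the input and $q$ the number of distinct exchange rates.

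THEOREM 11. *Consider the problem of deciding, for a linear market with rational data and a rational number $V$, whether some stable outcome has $\sum_mu_m+\sum_wv_w\ge V$. This problem is* W[1]*-hard with parameter $q$. Under ETH it cannot be solved in time $f(q)S^{o(q)}$ for any computable $f$, nor in time $S^{o(\log S)}$.*

PROOF. Let $k\ge2$, and consider a graph with at least one edge. Identify its vertices with the even digits. For each pair of levels $i<j$ and each ordered pair $(c,c')$ of adjacent vertices, take the test requiring $\delta_i=c$ and $\delta_j=c'$. A word passes at most $\binom k2$ tests, with equality exactly when its digits form a clique of size $k$.

In the market of Lemma 9, consider the objective
$$J=Z_1+\dots+Z_r-rZ_0 .$$
It is negative when $Z_0>1$. By (b) and (c), its maximum over the core is therefore the largest number of tests passed by a word.

Choose one woman at the gate of each $s'_\ell$. Her payoff $v'_\ell$ equals $3-u_{s'_\ell}$ on the core, by Lemma 8(b). Hence, on the core,
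$$\varepsilon J=\sum_{i=1}^ru_{s_i}+r(L-1)u_{s_0}+r\sum_\ell v'_\ell-3rL .$$
The payoffs appearing here have positive coefficients, which take at most three values. Rescale the utility of each of these agents by $10n/\varepsilon$ times that agent's coefficient, and leave the other utilities unchanged.

Rescaling preserves linearity and stability. The rescaled agents belonged only to pairs of rate one. Each new rate is thus a ratio of two of the at most four scale factors, and $q\le k+13$.

In the new market, the total payoff of a stable outcome equals $10nJ+30nrL/\varepsilon$ plus a number in $[0,4n]$. So it can reach
$$V=10n\binom k2+30nrL/\varepsilon$$
if and only if the graph has a clique of size $k$. The reduction takes time polynomial in $2^k$ and $N$. Theorem 2 gives W[1]-hardness and the first time bound.

For the second bound, take an instance of 3-colorability with $\nu$ vertices, and split the vertices into $k=\lceil\sqrt\nu\rceil$ groups of size at most $k$. Form a graph whose vertices are the proper colorings of single groups, joining compatible colorings of different groups. It has at most $k3^k$ vertices, and it has a clique of size $k$ exactly when the instance is 3-colorable. The resulting market has $S=2^{O(k)}$. An algorithm with time $S^{o(\log S)}$ would thus decide the instance in time $2^{o(\nu)}$. □

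**8. Markets with few exchange rates.** We now show that an exponent of order $q$ suffices. Throughout this section the market is linear and has rational data.

The *product* of a matching is $\Lambda(\mu)=\prod_{e\in\mu}\lambda_e$. It takes at most $H=(n+2)^q$ values, even if one agent is added to the market without introducing a new rate. Call $\mu$ *minimal at $y$* if it has the least product among the matchings compatible with $y$. Such a matching is found by the Hungarian method, with multiplication in place of addition.

The role of these products is known from Alkan, Demange and Gale (1991). Lemma 13 is a form of their perturbation lemma, and Lemma 14 adapts the procedure of Arunachaleswaran, Barman and Rathi (2019). We include the proofs, since we need to use them with bounds on payoffs.

LEMMA 12. *Let $y\le y'$ be core points, with $\mu$ minimal at $y$ and $\mu'$ minimal at $y'$. Then $\Lambda(\mu')\le\Lambda(\mu)$. If equality holds, $\mu$ is also minimal at $y'$.*

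PROOF. Let $z=y'-y$, and let $T$ be its support. By Corollary 5, both matchings pair the members of $T$ among themselves. Outside $T$, either matching can be substituted for the other, so by minimality they have equal products there.

Inside $T$, the constraints (1) give $z_m\le\lambda_ez_w$ on pairs of $\mu$, and $z_m\ge\lambda_ez_w$ on pairs of $\mu'$. Multiplying these inequalities, we obtain
$$\Lambda(\mu'|_T)\le\prod_{m\in T}z_m\Big/\prod_{w\in T}z_w\le\Lambda(\mu|_T).$$
If equality holds, the pairs of $\mu$ are tight at $y'$, so $\mu$ is compatible with $y'$ and minimal there. □

LEMMA 13. *Let $\mu$ be minimal at $y$, and let $T$ be a set of agents whom $\mu$ pairs among themselves. Suppose that every man in $T$ has positive payoff, and that no tight pair joins a man in $T$ to a woman outside $T$. Then there is a vector $z\ge0$ with support $T$ such that $y+\eta z\in Q_\mu$ for all small $\eta>0$. For any $y'\in\mathcal K$, the set $T=\{i:y_i<y'_i\}$ satisfies these hypotheses.*

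PROOF. Among the perfect matchings of $T$ by tight pairs, $\mu|_T$ minimizes $\sum\log\lambda_e$. Exponentiating an optimal dual solution of this assignment problem gives positive numbers $z_i$, $i\in T$. They satisfy $z_m\le\lambda_ez_w$ on tight pairs within $T$, with equality on $\mu$. Put $z_i=0$ outside $T$. A small move along $z$ preserves (1) and keeps the pairs of $\mu$ tight.

For the last assertion, $\mu$ pairs $T$ within itself by Corollary 5. A man in $T$ has $y_m<y'_m\le0$. If $mw$ is tight at $y$, then (1) at $y'$ forces $y_w<y'_w$. □

LEMMA 14. *The core is nonempty. Given rational upper bounds on any coordinates of $y$, one can find the greatest core point satisfying them, or show that none exists, in time polynomial in $H$ and the length of the data. The same holds for lower bounds and the least core point.*

PROOF. Suppose first that a core point $y$ satisfying the upper bounds is given. Take $\mu$ minimal at $y$, and replace $y$ by the greatest point of $Q_\mu$ satisfying the bounds. This point is found by maximizing $\sum_iy_i$, a linear program. If $\mu$ is no longer minimal, repeat with a matching that is. The product falls at each repetition, so there are at most $H$ rounds.

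At the end, $y$ is the greatest core point satisfying the bounds. Otherwise Lemma 13 would give a higher point of $Q_\mu$ within the bounds. Exchanging the roles of $M$ and $W$ gives the corresponding procedure for lower bounds.

Once one core point is known, these procedures find the least and greatest points of $\mathcal K$. The least point decides whether given upper bounds can be met, and serves as a starting point if so. The greatest point does the same for lower bounds.

To find a first core point, add the men one at a time, starting from the market with no men. When $m$ is added, give him a temporary private partner $w^*$. Her frontier with him has an existing rate and a constant $\alpha^*$ exceeding all the $\alpha_e$. Extending the previous stable outcome by $u_m=\alpha^*$ and $v_{w^*}=0$ gives a stable outcome. Move to the greatest core point of this auxiliary market, and let $\mu$ be minimal there.

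We have $mw^*\in\mu$: either $v_{w^*}>0$, or $u_m\ge\alpha^*$ and $m$ has no other tight pair. Let $T$ consist of the agents reachable from $m$ by going from men to women along tight pairs, and from women to men along $\mu$. By Lemma 13 and maximality, $T$ contains an unmatched woman or a man with payoff zero, possibly $m$ himself. Delete $w^*$, and exchange partners along a shortest path from $m$ to that agent. The result is stable in the market that includes $m$. □

The remaining task is to cut the core into convex pieces indexed by a ring family on a small ground set. Number the pairs, and let $\mu(y)$ be the minimal matching at $y$ for which the sum of $2^{\text{(number of }e)}$ over its pairs is least. This matching is unique, and it can be found by the Hungarian method with lexicographic weights.

LEMMA 15. *For each woman $w$ one can compute, in time polynomial in $H$ and $S$, numbers $t_{w,0}<\dots<t_{w,\bar\jmath}$ with $\bar\jmath\le H$, running from her least to her greatest core payoff. Her partner in $\mu(y)$, if any, is determined by which of the inequalities $y_w\ge t_{w,j}$ the core point $y$ satisfies.*

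PROOF. We first observe that her partner depends only on $y_w$. Let $y,y'\in\mathcal K$. By Corollary 5, the restrictions of $\mu(y)$ and $\mu(y')$ to $\{i:y_i=y'_i\}$ can be substituted for one another. By uniqueness, they coincide.

Omit the subscript $w$, and let $t_0$ be her least core payoff. Suppose $t_j$ has been defined and is below her greatest core payoff. Let $y^j$ be the least core point with $y_w\ge t_j$, and put
$$\mu^j=\mu(y^j),\qquad t_{j+1}=\max\{y_w:y\in Q_{\mu^j}\}.$$
Each $t_j$ is attained in the core, so $y^j_w=t_j$. Lemma 13, applied with the greatest core point, gives $t_{j+1}>t_j$.

Suppose $t_{j+1}$ is also below her greatest payoff. Then $y^j\le y^{j+1}$, and we claim that $\Lambda(\mu^{j+1})<\Lambda(\mu^j)$. Otherwise $\mu^j$ would be minimal at $y^{j+1}$ by Lemma 12, and Lemma 13 would contradict the definition of $t_{j+1}$. So the sequence ends after at most $H$ steps. Each $t_j$ is a coordinate of a vertex of $U$, and so has polynomial length.

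Finally, let $t_j<t<t_{j+1}$. Join $y^j$ by a segment to a point of $Q_{\mu^j}$ at which $w$ gets $t_{j+1}$. Let $y$ be the interior point of this segment with $y_w=t$. Every face of $U$ containing $y$ contains $y^j$, so every matching compatible with $y$ is compatible with $y^j$. Since $\mu^j$ is compatible with $y$, we have $\mu(y)=\mu^j$. Her partner is therefore constant on $[t_j,t_{j+1})$. □

THEOREM 16. *In a linear market with rational data and $q$ distinct exchange rates, a stable outcome maximizing a given rational linear function of the payoffs can be found in time $n^{O(q)}$ times a polynomial in the input length.*

PROOF. Let the objective be $c\cdot y$. For $y\in\mathcal K$, put
$$\psi(y)=\{(w,j):y_w\ge t_{w,j}\}.$$
This map takes maxima to unions and minima to intersections. Its image is therefore a ring family, on at most $n(H+1)$ elements. Lemma 14 supplies the presentation required by Theorem 3: the smallest member containing $(w,j)$ is the image of the least core point with $y_w\ge t_{w,j}$.

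For a member $Y$ of the family, define
$$g(Y)=\sup\{c\cdot y:\ y\in\mathcal K,\ \psi(y)=Y\}.$$
Since $c\cdot y+c\cdot y'=c\cdot(y\vee y')+c\cdot(y\wedge y')$, the function $g$ is supermodular.

To evaluate $g(Y)$, find the least core point $y^Y$ satisfying the lower bounds named in $Y$. It has $\psi(y^Y)=Y$. Let $\mu=\mu(y^Y)$. By Lemma 15, every core point $y$ with $\psi(y)=Y$ has $\mu(y)=\mu$. These core points are therefore exactly the points of $Q_\mu$ that satisfy certain weak lower bounds and strict upper bounds.

This set is nonempty, so making the strict bounds weak does not change the supremum. Thus $g(Y)$ is the value of a linear program, whose optimal solution lies in $Q_\mu\subseteq\mathcal K$. Maximizing $g$ by Theorem 3 now yields an optimal stable outcome. □

**9. Conclusions.** The linear programming account of two-sided matching has two parts, which can now be separated. Complementary slackness and the exact description of stable lotteries hold for all compact frontiers. Descriptions of polynomial size do not: they can fail once pairs transfer utility at slightly different rates. For linear frontiers, the number of distinct rates determines the order of the exponent in the time needed to optimize over the core, assuming ETH.

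Two questions remain. Our lower bounds are quasi-polynomial, and we have proved neither NP-hardness nor an exponential bound on extension complexity. Since a parametric shortest path changes at most $n^{O(\log n)}$ times (Gusfield (1980)), such results would seem to need a different construction. Also, Theorem 16 gives an algorithm and not a formulation. We do not know whether the core polytope has polynomial extension complexity for each fixed number of rates.
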